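# Conjugate Gradients Can Hide Saddle Points in Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate implicit differentiation (AID) estimates the hypergradient with a few warm-started steps of a linear solver, usually conjugate gradients (CG). Existing analyses see this solver only through its convergence rate. We show that the choice of solver can decide whether AID escapes saddle points. For every number $N\ge2$ of CG steps, there is a nonconvex-strongly-convex problem on which AID converges to a strict saddle point from an open set of initial points. In high dimension $d$, random perturbations do not repair this. If $N$ is a constant factor below $\frac14\sqrt{\kappa-2}\log d$, perturbed AID can stay trapped for $\exp(d^{\Omega(1)})$ iterations. If $N$ is a constant factor above $\frac14\sqrt\kappa\log d$, it escapes in polylogarithmic time. The threshold disappears when CG is replaced by Chebyshev or Richardson iteration: inner loops of fixed length, even of length one, then give an $\epsilon$-local minimum in $\tilde{\mathcal O}(\epsilon^{-2})$ iterations. The same analysis covers perturbed gradient descent ascent for minimax problems.

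## 1 Introduction

Hyperparameter optimization [18] and meta-learning [19] lead to bilevel problems of the form

$$\min_{x\in\mathbb R^d}\ \Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\operatorname*{argmin}_{y\in\mathbb R^n}g(x,y).\tag{1.1}$$

We consider the case in which $g(x,\cdot)$ is strongly convex with condition number $\kappa$, while $\Phi$ may be nonconvex. The hypergradient is

$$\nabla\Phi(x)=\nabla_xf-\nabla^2_{xy}g\;v^*(x),\qquad v^*(x)=[\nabla^2_{yy}g]^{-1}\nabla_yf,\tag{1.2}$$

with all derivatives evaluated at $(x,y^*(x))$. AID [8, 10, 13, 18] approximates $y^*(x)$ by $D$ gradient steps and $v^*(x)$ by $N$ steps of a linear solver. CG is the customary solver, because it is optimal among Krylov methods on each individual system.

Huang, Chen, Ji, Ma and Lai [11] added random perturbations to AID with warm-started CG. They showed that the resulting method finds points of the following kind.

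**Definition 1.1 ($\epsilon$-local minimum).** Let $\rho_\phi$ be a Lipschitz constant of $\nabla^2\Phi$. A point $x$ is an $\epsilon$-local minimum if $\|\nabla\Phi(x)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2\Phi(x))\ge-\sqrt{\rho_\phi\epsilon}$.

For stationary points, the warm start allows $D$ and $N$ to be independent of $d$ and $\epsilon$ [13]. For local minima, the proof in [11] asks for a hypergradient error below $\epsilon/\sqrt d$, and the accelerated method of [21] has a similar requirement. Yet the warm-started error already tends to zero whenever the iterates converge, so this requirement looks like an artifact of the proofs. We therefore ask:

- *Does an inner loop that is good enough for finding stationary points also let AID escape saddle points?*

The answer is no for CG, and yes for the slower, non-adaptive solvers.

### 1.1 Our Contributions

(i) We prove that CG can make a strict saddle point attract AID (Theorem 2.2). For every $d\ge2$ and $N\ge2$, the set of initial points converging to the saddle can have nonempty interior. In high dimension the trap survives rotation-invariant perturbations of small norm, under any schedule, for exponentially many iterations.

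(ii) We locate the number of CG steps that perturbed AID needs (Corollary 3.4). As $d\to\infty$, it lies between $\frac14\sqrt{\kappa-2}\log d$ and $\frac14\sqrt\kappa\log d$. To our knowledge this is the first lower bound on the inner loop of a method for escaping saddle points in (1.1).

(iii) We prove that solvers with fixed coefficients have no such threshold (Theorem 3.2). With Chebyshev iteration, $N=\lceil\sqrt\kappa\rceil$ suffices in every dimension. With $D=N=1$, perturbed AID finds an $\epsilon$-local minimum using $\tilde{\mathcal O}(\kappa^4\epsilon^{-2})$ gradients and matrix-vector products. We know of no earlier guarantee of this kind with inner loops of fixed length and these oracles.

### 1.2 Related Work

**Escaping Saddle Points.** Randomly initialized gradient descent avoids strict saddles almost surely [16]. It may need exponential time [6], and perturbations remove this slowdown [15]. Theorem 2.2 shows that neither the avoidance nor this remedy carries over to AID with truncated CG. Guarantees for arbitrary gradient errors ask for dimension-dependent accuracy [5, 14]. The errors in our lower bound come from a standard solver in exact arithmetic. Our upper bound builds on the coupling argument of Jin et al. [15].

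**Bilevel Optimization.** After [11], the complexity of finding local minima was lowered to $\tilde{\mathcal O}(\epsilon^{-7/4})$ by acceleration [4, 21] and to $\tilde{\mathcal O}(\epsilon^{-3/2})$ with Hessian matrices [22]. These methods solve the inner problems to an accuracy that shrinks with $\epsilon$. Bi et al. [3] give a single-loop $\mathcal O(\epsilon^{-3/2})$ method that uses exact Hessian inverses and third derivatives of $g$. We do not improve these exponents of $\epsilon$; our results concern the inner loops. Short warm-started loops have been analyzed for stationary points [1, 12, 13], and our potential function is of the type used there. For $D=N=1$, Zhou et al. [23] reach a stationary point in $\mathcal O(\kappa^5\epsilon^{-2})$ iterations, without third-order assumptions.

**Krylov Methods as Inner Solvers.** A CG iterate is a nonlinear function of the right-hand side, and Gratton et al. [9] study its derivative. Wathen and Rees [20] prefer Chebyshev iteration inside preconditioners because it is linear. We are not aware of earlier work linking this nonlinearity to saddle points.

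**Notation.** Norms are Euclidean or operator norms, and $\mathbb B(r)$ is the ball of radius $r$ around the origin. In orders of $\kappa$ we treat $\ell,M,\rho,\nu$ below as constants. The symbol $\tilde{\mathcal O}$ hides logarithmic factors.

## 2 Conjugate Gradients Trap AID at Saddle Points

With option CG, the following method is the perturbed AID of [11].

> **Algorithm 1 (Perturbed AID).** Given $x_0,y_{-1},v_{-1}$, repeat for $k=0,1,\dots$
>
> 1. Obtain $y_k$ from $y_{k-1}$ by $D$ steps of $y\leftarrow y-\ell^{-1}\nabla_yg(x_k,y)$.
> 2. Let $A_k=\nabla^2_{yy}g(x_k,y_k)$, and approximately solve $A_kv=\nabla_yf(x_k,y_k)$.
>    - **Option CG:** obtain $v_k$ by $N$ steps of CG started at $v_{k-1}$.
>    - **Option Poly:** set $v_k=v_{k-1}+q(A_k)\big(\nabla_yf(x_k,y_k)-A_kv_{k-1}\big)$, where $q$ is a fixed polynomial of degree $N-1$.
> 3. Set $h_k=\nabla_xf(x_k,y_k)-\nabla^2_{xy}g(x_k,y_k)v_k$.
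> 4. If $\|h_k\|\le\frac45\epsilon$ and none of the previous $\mathscr T$ iterations was perturbed, draw $\xi_k$ uniformly from $\mathbb B(r)$. Otherwise set $\xi_k=0$.
> 5. Set $x_{k+1}=x_k-\eta(h_k+\xi_k)$.

### 2.1 Convergence Analysis

We use the assumptions of [11], with Lipschitz constants taken jointly in $(x,y)$.

**Assumption 2.1.** For positive constants $\mu,\ell,M,\rho,\nu$, with $\kappa=\ell/\mu$:

- (i) $g(x,\cdot)$ is $\mu$-strongly convex.
- (ii) $f$ is $M$-Lipschitz, and $\Phi$ is bounded below.
- (iii) $\nabla f$ and $\nabla g$ are $\ell$-Lipschitz.
- (iv) $\nabla^2f$ and the Jacobian of $\nabla_yg$ are $\rho$-Lipschitz.
- (v) The second derivative of $\nabla_yg$ is $\nu$-Lipschitz.

By [11, Lemma 2.4], $\nabla^2\Phi$ then has a Lipschitz constant $\rho_\phi=\mathcal O(\kappa^5)$ that depends only on these five constants.

**Theorem 2.2 (Trapping by CG).** Fix the constants in Assumption 2.1, with $\kappa\ge6$. There are $c,\gamma>0$, depending only on them, such that the following holds for all $d\ge2$, $N\ge2$ and $\eta_*\in(0,1/\ell]$.

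There is a problem satisfying Assumption 2.1 with $n=1+N(d-1)$, $|\Phi|\le1$, $\Phi(0)=0$, $\nabla\Phi(0)=0$ and $\lambda_{\min}(\nabla^2\Phi(0))=-2\gamma$. Run Algorithm 1 on it with option CG, $y_{-1}=v_{-1}=0$, any $D\ge1$, and any step sizes $\eta_k\in[\eta_*,1/\ell]$. Put

$$t=c\,\eta_*^4\,e^{-2N/\sqrt{\kappa-2}}.\tag{2.1}$$

(i) Suppose that all $\xi_k=0$. Then $x_k\to0$ linearly from every $x_0=(\alpha_0,u_0)\in\mathbb R\times\mathbb R^{d-1}$ with $|\alpha_0|\le t\|u_0\|$ and $\|u_0\|\le\frac12$.

(ii) Let $x_0$ have a rotation-invariant law on $\mathbb B(\frac12)$; the choice $x_0=0$ is allowed. Replace step 4 by any rule under which $\xi_k$, given the past, has a rotation-invariant law on $\mathbb B(c\eta_*)$. Then, with probability at least $1-4(K+1)e^{-dt^2/8}$,

$$\lambda_{\min}(\nabla^2\Phi(x_k))=-2\gamma\quad\text{and}\quad\Phi(x_k)\ge\Phi(0)\qquad\text{for all }k\le K.$$

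In particular, none of these iterates is an $\epsilon$-local minimum when $\epsilon<4\gamma^2/\rho_\phi$.

**Remark 2.3.** Theorem 2.5 of [11] lists $N=\mathcal O(\sqrt\kappa\log\epsilon^{-1})$, while its proof also contains a term in $\log d$. For small $\epsilon$, the step size and perturbation radius used there fall under Theorem 2.2. So this term cannot be dropped: with $N$ independent of $d$, the method can be trapped for $e^{\Omega(d)}$ iterations.

**Remark 2.4.** The proof uses only that the solver is within a factor $\kappa$ of the best Krylov method of degree $N$ on each system. It therefore applies to MINRES as well. Stopping by a tolerance does not help either. If CG runs until its residual has dropped by a factor $\mathrm{tol}<1/(126\kappa)$, then the instance for $N=2$ is still a trap, with $t$ replaced by $t\cdot\mathrm{tol}$ (Appendix B.3).

### 2.2 Proof sketch

Suppose that the initial error of CG lies almost entirely in $N$ eigenspaces, with eigenvalues $\lambda_1,\dots,\lambda_N$. CG then spends its $N$ steps removing these components, so its error polynomial is close to

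$$\pi(\lambda)=\prod_{i=1}^N(1-\lambda/\lambda_i).$$

A small component with another eigenvalue $\lambda_0$ is multiplied by about $\pi(\lambda_0)$. This factor can exceed one, even though the total error drops almost to zero.

**Lemma 2.5 (Choice of Spectrum).** Let $\kappa\ge6$. There are $b\in(0,\min\{\mu,1\}]$ and $C$, depending only on $\mu$ and $\ell$, with the following property. For all $N\ge2$ and $s\in(0,\frac14]$, there are distinct $\lambda_0,\dots,\lambda_N\in[\mu,\ell-b]$ and $\Lambda\ge1$ such that

$$\pi(\lambda_0)=1+s,\qquad\sqrt N\Lambda\le Ce^{2N/\sqrt{\kappa-2}},$$

and $|P(\lambda_0)|\le\Lambda\max_{1\le i\le N}|P(\lambda_i)|$ for every polynomial $P$ of degree at most $N$ with $P(0)=0$.

Take $s=\gamma\eta_*/4$ and $\sigma=\ell s/32$. Write $x=(\alpha,u)$ and $y=(y^{(0)},\dots,y^{(N)})$, where $y^{(0)}\in\mathbb R$ and the other blocks lie in $\mathbb R^{d-1}$. Define

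$$\begin{aligned}g(x,y)&=\frac12\sum_{i=0}^N\lambda_i\|y^{(i)}\|^2-b\,\alpha y^{(0)},\\ Q(x,y)&=5\gamma\alpha^2-\frac{6\gamma\lambda_0}{b}\alpha y^{(0)}+\frac\sigma2\|u\|^2+\frac\gamma{\sqrt N}\sum_{i=1}^N\lambda_i\langle u,y^{(i)}\rangle.\end{aligned}\tag{2.2}$$

The upper-level function $f$ equals $Q$ on the unit ball. Near the origin, $\Phi(x)=-\gamma\alpha^2+\frac\sigma2\|u\|^2$.

The last sum in $Q$ has no effect on $\Phi$. Its purpose is to feed every movement of $u$ into $N$ eigenspaces of the linear system. CG is kept busy with these, and moves the remaining coordinate $v^{(0)}$ slightly *away* from its target. Since $v^{(0)}$ carries the negative curvature, this reversal turns the escape direction $\alpha$ into a contracting one.

We show that the variables attached to $\alpha$ contract faster than $u$, so CG stays busy forever. A random perturbation puts only a fraction of about $d^{-1/2}$ of its length into $\alpha$, which is too little to break this pattern.

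## 3 Escape Saddle Points with Fixed Inner Loops

We now give one analysis for both options. It shows that option Poly needs no dependence on the dimension, and that Theorem 2.2 is nearly tight for CG.

### 3.1 Convergence Analysis

**Definition 3.1.** Let $p(\lambda)=1-\lambda q(\lambda)$. Option Poly has *rate* $\theta\in[0,1)$ if $(1-1/\kappa)^D\le\theta$ and, on $[\mu,\ell]$, we have $|p|\le\theta$ and $|q|\le3(1-\theta)/\mu$.

For option CG we set $\theta=\frac12$. Define

$$\ell_1=\ell+\frac{\rho M}\mu,\qquad\beta=\frac{1-\theta}2,\qquad\Gamma=\frac{11\kappa^2\ell_1}\beta,\qquad\gamma_0=\frac{\sqrt{\rho_\phi\epsilon}}2.$$

Let $\Delta\ge1$ be an upper bound on $\Phi(x_0)-\inf\Phi+\ell_1\|y_0-y^*(x_0)\|^2+\mu\|v_0-v^*(x_0)\|^2$. For $\delta\in(0,1)$, set

$$\begin{gathered}\eta=\frac1{40\Gamma\iota},\qquad r=\frac\epsilon\iota,\qquad\mathscr T=\Big\lceil\frac\iota{\eta\gamma_0}\Big\rceil,\\ \mathscr F=\frac{\gamma_0^3}{12800\,\iota^3\rho_\phi^2},\qquad W=\Big\lfloor\frac{2\Delta}{\mathscr F}\Big\rfloor+1,\qquad\omega_0=\frac{\delta\eta r}{W\sqrt d}.\end{gathered}\tag{3.1}$$

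Here $\iota$ is the smallest positive integer with $2^\iota\ge600\,\iota^2\Gamma W\sqrt d/(\gamma_0\delta)$. It is logarithmic in all parameters.

**Theorem 3.2 (Convergence of Perturbed AID).** Suppose that Assumption 2.1 holds. Run Algorithm 1 with the parameters (3.1), using either

- (a) option Poly with rate $\theta$, or
- (b) option CG with $\theta':=\max\{e^{-D/\kappa},\,2\sqrt\kappa\,e^{-2N/\sqrt\kappa}\}\le\omega_0$.

Let $\epsilon\le\epsilon_0$, where $\epsilon_0>0$ depends only on the constants of Assumption 2.1 and, in case (a), on $D$, $q$ and $\theta$. Then, with probability at least $1-\delta$, the algorithm visits an $\epsilon$-local minimum within $\mathcal O(\Gamma\Delta\,\iota^5\epsilon^{-2})$ iterations.

**Corollary 3.3.** The following choices, which do not depend on $d$, $\epsilon$ or $\delta$, satisfy Theorem 3.2(a).

| Solver | $D$ | $N$ | Iterations | Gradients of $g$ | Hessian-vector products |
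|---|---|---|---|---|---|
| Chebyshev | $\lceil\kappa\rceil$ | $\lceil\sqrt\kappa\rceil$ | $\tilde{\mathcal O}(\kappa^3\Delta\epsilon^{-2})$ | $\tilde{\mathcal O}(\kappa^4\Delta\epsilon^{-2})$ | $\tilde{\mathcal O}(\kappa^{3.5}\Delta\epsilon^{-2})$ |
| Richardson, $q=1/\ell$ | $1$ | $1$ | $\tilde{\mathcal O}(\kappa^4\Delta\epsilon^{-2})$ | $\tilde{\mathcal O}(\kappa^4\Delta\epsilon^{-2})$ | $\tilde{\mathcal O}(\kappa^4\Delta\epsilon^{-2})$ |

**Corollary 3.4 (Threshold for CG).** Fix the constants of Assumption 2.1 with $\kappa\ge6$. Fix also $\Delta\ge1$, $\chi,\delta\in(0,1)$ and a sufficiently small $\epsilon$. Run option CG with the parameters (3.1) and $D\ge\kappa\log(1/\omega_0)$, and let $d\to\infty$.

(i) Suppose that $2\le N\le\frac{1-\chi}4\sqrt{\kappa-2}\,\log d$. Then on some problem, with probability $1-o(1)$, no $\epsilon$-local minimum is visited in the first $\exp(d^{\chi-o(1)})$ iterations.

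(ii) Suppose that $N\ge\frac{1+\chi}4\sqrt\kappa\,\log d$. Then on every problem, with probability at least $1-\delta$, an $\epsilon$-local minimum is visited within $\mathcal O(\log^5d)$ iterations.

**Remark 3.5.** Chebyshev iteration and CG both have $\theta=\frac12$, so they run with identical outer parameters. Take $N=\lceil\sqrt\kappa\rceil$ for both. On any single linear system, CG is at least as accurate in the energy norm. Nevertheless, Chebyshev iteration escapes in $\mathcal O(\log^5d)$ iterations, while CG can need $\exp(d^{1-o(1)})$.

### 3.2 Proof sketch

Define

$$z_k=x_k-x_{k-1},\qquad e_k=y_k-y^*(x_k),\qquad w_k=v_k-v^*(x_k),\qquad\mathcal E_k=h_k-\nabla\Phi(x_k),$$

and let $a_k=\ell\|w_k\|+6\kappa\ell_1\|e_k\|$. The first lemma holds for both options.

**Lemma 3.6 (Descent Lemma).** In the setting of Theorem 3.2, we have $\|\mathcal E_k\|\le a_k$ and $a_{k+1}\le(1-\beta)a_k+\beta\Gamma\|z_{k+1}\|$. Moreover, $\Psi_k=\Phi(x_k)+2\eta a_k^2/\beta$ satisfies $\Psi_0-\inf\Phi\le\Delta$ and

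$$\Psi_{k+1}\le\Psi_k-\mathcal D_k+\eta\|\xi_k\|^2,\qquad\mathcal D_k:=\frac{\|z_{k+1}\|^2}{4\eta}+\eta a_k^2.$$

The coupling argument compares two runs whose perturbations differ by about $r/\sqrt d$. With fixed inner loops, the error of each run can be much larger than this. What matters, however, is the *difference* of the two errors, and option Poly keeps it small. We use hats for differences between two runs, and put $X_k=\max_{j\le k}\|\hat x_j\|$.

**Lemma 3.7 (Stability of the Error).** Consider two runs of option Poly with rate $\theta$ and the same $(x_0,y_0,v_0)$. Suppose that $a_{j-1}+\Gamma\|z_j\|\le\mathscr A$ for $1\le j\le k$ in the first run. Then

$$\|\hat{\mathcal E}_k\|\le\Gamma\sum_{j=1}^k\beta(1-\beta)^{k-j}\|\hat z_j\|+C_1\mathscr AX_k.$$

The constant $C_1\ge1$ depends only on $D,q,\theta$ and the constants of Assumption 2.1.

A *window* consists of a perturbed iteration and the next $\mathscr T$ iterations. It is *stuck* if the sum of $\mathcal D_k$ over the window is less than $\mathscr F$.

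**Lemma 3.8 (Escaping Saddle Points).** In the setting of Theorem 3.2, suppose that a window starts at $\tilde x$.

(i) If $\lambda_{\min}(\nabla^2\Phi(\tilde x))>-\gamma_0$ and the window is stuck, then it contains an $\epsilon$-local minimum.

(ii) If $\lambda_{\min}(\nabla^2\Phi(\tilde x))\le-\gamma_0$, then, given the past, the window is stuck with probability at most $\delta/W$.

Theorem 3.2 follows by counting the decrease of $\Psi_k$.

## 4 Escape Saddle Points for Minimax Problems

For $\Phi(x)=\max_yf(x,y)$ we have $g=-f$ and $v^*=0$, so there is no linear system. With $v_k\equiv0$ and $D=1$, Algorithm 1 is perturbed alternating gradient descent ascent.

**Theorem 4.1.** Let $f$ be $\mu$-strongly concave in $y$, with $\ell$-Lipschitz gradient and $\rho$-Lipschitz Hessian, and let $\Phi$ be bounded below. Use (3.1) with $\ell_1=\ell$, $\beta=1/\kappa$ and $\Gamma=2\ell\kappa^2$. For $\epsilon\le\epsilon_0(\mu,\ell,\rho)$, with probability at least $1-\delta$, the method visits an $\epsilon$-local minimum within $\tilde{\mathcal O}(\kappa^2\Delta\epsilon^{-2})$ gradient evaluations.

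**Remark 4.2.** This matches the complexity of perturbed GDmax [11] with one ascent step per iteration. For gradient descent ascent, Fiez et al. [7] prove saddle avoidance asymptotically. Nested accelerated methods remain faster [21].

## 5 Conclusion

The convergence rate of the inner solver does not determine whether AID escapes saddle points. CG adapts to the large components of its residual, and it needs about $\frac14\sqrt\kappa\log d$ steps before it is forced to treat the escape direction. Solvers with fixed coefficients need no dependence on $d$.

Our lower bound is a worst-case, asymptotic statement. The instance depends on $N$ and $\eta_*$, the constant in (2.1) is small, and we make no claim about how often the trap occurs in practice. The case $N=1$ and the gap between $\sqrt{\kappa-2}$ and $\sqrt\kappa$ remain open.

## Appendix A. Preliminaries

Call a polynomial $p$ *admissible* if $\deg p\le N$ and $p(0)=1$. The scaled Chebyshev polynomial is admissible and satisfies $|p|\le2e^{-2N/\sqrt\kappa}$ on $[\mu,\ell]$.

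**Lemma A.1** ([17, Section 5.1]). Let $\mu I\preceq A\preceq\ell I$. After $N$ steps, CG turns an initial error $e$ into $p(A)e$, where $p$ minimizes $\|A^{1/2}p(A)e\|$ among admissible polynomials. Hence $\|p(A)e\|\le\sqrt\kappa\,\|\tilde p(A)e\|$ for every admissible $\tilde p$, and $\|p(A)e\|\le2\sqrt\kappa\,e^{-2N/\sqrt\kappa}\|e\|$.

**Lemma A.2** ([2, Lemma 2.2]). A fixed coordinate of a uniform unit vector in $\mathbb R^d$ exceeds $\varepsilon$ in absolute value with probability at most $2e^{-d\varepsilon^2/2}$.

Let $\mathcal L(x,y,v)=f(x,y)-\langle v,\nabla_yg(x,y)\rangle$, and define

$$\begin{aligned}S(x,e)&=e-\ell^{-1}\nabla_yg(x,y^*(x)+e),\\ F(x,e)&=\nabla_{(x,y)}\mathcal L(x,y^*(x)+e,v^*(x))-\nabla_{(x,y)}\mathcal L(x,y^*(x),v^*(x)).\end{aligned}$$

We write $F_1$ and $F_2$ for the $x$- and $y$-components of $F$.

**Lemma A.3.** Under Assumption 2.1, there is a $C$ depending only on its constants such that:

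(a) $y^*$, $v^*$ and $\nabla\Phi$ are Lipschitz with constants $\kappa$, $2\kappa\ell_1/\mu$ and $4\kappa^2\ell_1$. The derivatives of $y^*$ and $v^*$ are $C$-Lipschitz.

(b) $S$ and $F$ vanish at $e=0$. They are Lipschitz in $e$ with constants $1-1/\kappa$ and $\ell_1$, and Lipschitz in $x$ with constant $C\|e\|$.

*Proof.* The derivative of $y^*$ is $-[\nabla^2_{yy}g]^{-1}\nabla^2_{yx}g$, which is Lipschitz and has norm at most $\kappa$. Both factors of $v^*$ in (1.2) are bounded and have bounded Lipschitz derivatives, so the same holds for $v^*$. In particular $\|v^*\|\le M/\mu$.

For $\|v\|\le M/\mu$, the Hessian of $\mathcal L$ in $(x,y)$ has norm at most $\ell_1$ and is Lipschitz in $(x,y,v)$. At $(x,y^*(x),v^*(x))$ we have $\nabla_{(x,y)}\mathcal L=(\nabla\Phi(x),0)$. Moving $(x,y^*(x))$ to $(x',y^*(x'))$ with $v$ fixed changes this vector by at most $2\kappa\ell_1\|x-x'\|$. The new $y$-component is $\nabla^2_{yy}g\,(v^*(x')-v^*(x))$, which gives the constant for $v^*$. The new $x$-component is $\nabla\Phi(x')+\nabla^2_{xy}g\,(v^*(x')-v^*(x))$, which gives the constant for $\nabla\Phi$.

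For (b), the derivatives of $S$ and $F$ in $e$ have norms at most $1-1/\kappa$ and $\ell_1$, and they are Lipschitz in $x$. Integrate them along the segment from $0$ to $e$. ∎

## Appendix B. Proofs of Results in Section 2

### B.1 Proof of Lemma 2.5

By scaling we may take $\mu=1$ and $\ell=\kappa$; decreasing $b$ afterwards does no harm. Lagrange interpolation of $P(\lambda)/\lambda$ gives

$$P(\lambda_0)=\sum_{i=1}^N\frac{\lambda_0\,\pi(\lambda_0)}{\lambda_i(\lambda_0-\lambda_i)\,\pi'(\lambda_i)}\,P(\lambda_i).\tag{B.1}$$

Let $\Lambda$ be one plus the sum of the absolute values of these coefficients.

**Case 1: $N$ is large.** Put $\kappa'=\kappa-1-3b$ and $\varphi=2\operatorname{arsinh}(1/\sqrt{\kappa'-1})$. Since $\operatorname{arsinh}z<z$ for $z>0$, we can fix $b\in(0,\frac1{10}]$ with $\varphi<2/\sqrt{\kappa-2}$. The map $\Xi(\lambda)=(2\lambda-\kappa'-1)/(\kappa'-1)$ sends $[1,\kappa']$ onto $[-1,1]$, and $-\Xi(0)=\Xi(\kappa'+1)=\cosh\varphi$.

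Let $N'=2\lfloor N/2\rfloor$. Take $\lambda_1,\dots,\lambda_{N'}$ to be the zeros of $T_{N'}\circ\Xi$, where $T_{N'}$ is the Chebyshev polynomial. If $N$ is odd, add $\lambda_N=\kappa-b$. Since $N'$ is even,

$$\pi(\lambda)=\frac{T_{N'}(\Xi(\lambda))}{\cosh(N'\varphi)}\Big(1-\frac\lambda{\kappa-b}\Big)^{N-N'}.$$

Thus $\pi(\kappa'+1)\le1$. Also $\Xi(\kappa-2b)=\cosh\bar\varphi$ for some $\bar\varphi>\varphi$, so

$$\pi(\kappa-2b)\ge\frac b\kappa\cdot\frac{\cosh(N'\bar\varphi)}{\cosh(N'\varphi)}.$$

This exceeds $\frac54$ for all $N\ge N_0$, where $N_0\ge3$ depends only on $\kappa$. Hence some $\lambda_0\in(\kappa'+1,\kappa-2b)$ has $\pi(\lambda_0)=1+s$. It satisfies $|\lambda_0-\lambda_i|\ge b$ for all $i\ge1$.

At the zeros of $T_{N'}$ we have $|T_{N'}'|\ge N'$. Together with $\Xi'\ge2/\kappa$ and $1-\lambda_i/(\kappa-b)\ge1/\kappa$, this gives $|\pi'(\lambda_i)|\ge\kappa^{-2}e^{-N\varphi}$ for $i\le N'$. For odd $N$ we also have $|\pi'(\lambda_N)|\ge1/\kappa$. By (B.1), $\Lambda\le C'Ne^{N\varphi}$, with $C'$ depending only on $\kappa$. The strict inequality $\varphi<2/\sqrt{\kappa-2}$ absorbs the factor $N^{3/2}$.

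**Case 2: $2\le N<N_0$.** Place $N'$ equally spaced nodes in $[1,1.1]$, including the endpoints. If $N$ is odd, add $\lambda_N=5$. Then $\pi(1.1)=0$ and $\pi(3.3)\ge4\cdot0.34>\frac54$, so a suitable $\lambda_0$ exists in $(1.1,3.3)$. The coefficients in (B.1) are values at $\lambda_0$ of finitely many fixed polynomials. So $\Lambda$ is bounded in terms of $N_0$. ∎

### B.2 Proof of Theorem 2.2

**Step 1: the instance.** Fix a smooth function $\psi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. Let $f=\psi(\|x\|^2+\|y\|^2)\,Q$, with $g$ and $Q$ as in (2.2).

The function $g$ is quadratic and $\mu$-strongly convex in $y$, and $\|\nabla^2g\|\le(\ell-b)+b$. The function $f$ and its first three derivatives are bounded by an absolute constant times $\|\nabla^2Q\|\le\gamma(11+\ell+6\ell/b)$. So we can fix $\gamma\le\mu/12$, independently of $d$, $N$ and $\eta_*$, such that Assumption 2.1 holds and $|f|\le1$.

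With $\tau_k=\gamma\eta_k$, the definitions of $s$ and $\sigma$ give

$$4s\le\tau_k\le\frac1{12\kappa},\qquad s^2\le\eta_k\sigma\le\frac s{32}.\tag{B.2}$$

Put $R=32t/s$. By (2.1) and Lemma 2.5, we can fix $c$ so small that

$$R\le\frac{b\,s^3}{144\,\kappa\sqrt N\Lambda},\qquad c\eta_*\le\frac\sigma2.\tag{B.3}$$

In particular $R\le s^3/144$ and $t\le s/32$.

**Step 2: coordinates.** We have $y^*(x)=(b\alpha/\lambda_0,0,\dots,0)$, and the blocks $y_k^{(i)}$ with $i\ge1$ stay zero. Write

$$y_k^{(0)}=\frac b{\lambda_0}Y_k,\qquad v_k^{(0)}=-\frac{6\gamma}bV_k,\qquad-\eta_k\xi_k=(\zeta_k,\omega_k)\in\mathbb R\times\mathbb R^{d-1},$$

and define

$$U_k=\alpha_k-\tfrac32V_{k-1},\qquad E_k=Y_{k-1}-\alpha_k,\qquad m_k=|U_k|+3|V_{k-1}|+\tfrac12|E_k|.$$

Step 1 of the algorithm gives $Y_k-\alpha_k=\vartheta E_k$, where $\vartheta=(1-\lambda_0/\ell)^D\in[0,1-1/\kappa]$. Thus $|\alpha_k|\le m_k$, $|V_{k-1}-\alpha_k|\le m_k$ and $|Y_k|\le3m_k$.

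Suppose that $(x_k,y_k)$ and $(x_k,y^*(x_k))$ lie in the open unit ball. The linear system then has the matrix $A=\operatorname{diag}(\lambda_0,\lambda_1I,\dots,\lambda_NI)$ and the exact solution

$$v^*(x_k)=\Big(-\frac{6\gamma\alpha_k}b,\ \frac{\gamma u_k}{\sqrt N},\dots,\frac{\gamma u_k}{\sqrt N}\Big).$$

Moreover $h_k=\big(\gamma(10\alpha_k-6Y_k-6V_k),\ \sigma u_k\big)$, and $\Phi=-\gamma\alpha^2+\frac\sigma2\|u\|^2$ near $x_k$. The same formula for $\Phi$ near the origin gives the stated properties there.

**Step 3: the invariant.** Call $\xi_k$ *good* if $|\zeta_k|\le t\|\omega_k\|$ and $|\langle\omega_k,u_k\rangle|\le t\|\omega_k\|\|u_k\|$. Set $x_{-1}=0$. Suppose that $x_0$ is as in (i) and that $\xi_0,\dots,\xi_{k-1}$ are good. We claim that

$$m_k\le R\|u_k\|,\qquad\|u_k\|\le\tfrac12,\qquad\max\{\|u_k\|,\|u_{k-1}\|\}\le3s^{-2}\|u_k-u_{k-1}\|.\tag{B.4}$$

This holds for $k=0$, since $m_0=\frac32|\alpha_0|$. Assume that it holds up to index $k$. Then the formulas of Step 2 apply up to index $k$. Steps 4–6 prove (B.4) at $k+1$ when $\xi_k$ is good.

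**Step 4: the CG polynomial.** Let $e=v_{k-1}-v^*(x_k)$, and let $p_k$ be the CG polynomial. Since $\pi$ vanishes at $\lambda_1,\dots,\lambda_N$, Lemma A.1 gives

$$\|v_k-v^*(x_k)\|=\|p_k(A)e\|\le\kappa\|\pi(A)e\|\le2\kappa|e^{(0)}|\le\frac{12\kappa\gamma R}b\|u_k\|.$$

The same bound holds at index $k-1$, trivially so when $k=0$. Put $\varrho=\gamma\|u_k-u_{k-1}\|/\sqrt N$. By (B.3) and (B.4),

$$\max\big\{|e^{(0)}|,\ \|p_k(A)e\|,\ \|v_{k-1}-v^*(x_{k-1})\|\big\}\le\frac{s\varrho}{4\Lambda}.\tag{B.5}$$

If $\varrho=0$, then $e=0$ and we may take $p_k=\pi$.

Otherwise, each block $i\ge1$ of $v^*(x_{k-1})-v^*(x_k)$ has norm $\varrho$. So (B.5) gives $\|e^{(i)}\|\ge\varrho/2$, and then $|p_k(\lambda_i)|\le s/(2\Lambda)$. Applying Lemma 2.5 to $P=p_k-\pi$ yields, in both cases,

$$s_k:=p_k(\lambda_0)-1\in[s/2,\ 3s/2].\tag{B.6}$$

**Step 5: the escape direction contracts.** We have $V_k-\alpha_k=(1+s_k)(V_{k-1}-\alpha_k)$. With $\tilde U_k=\alpha_k-\frac32V_k$, the iteration reads

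$$\begin{aligned}V_k&=(1-\tfrac12s_k)V_{k-1}-s_kU_k,&\tilde U_k&=(1+\tfrac32s_k)U_k+\tfrac34s_kV_{k-1},\\ U_{k+1}&=(1-4\tau_k)\tilde U_k+6\tau_k\vartheta E_k+\zeta_k,&E_{k+1}&=(1-6\tau_k)\vartheta E_k+4\tau_k\tilde U_k-\zeta_k.\end{aligned}$$

The triangle inequality gives

$$\begin{aligned}m_{k+1}&\le(1-2\tau_k)|\tilde U_k|+3|V_k|+\tfrac12(1+6\tau_k)\vartheta|E_k|+\tfrac32|\zeta_k|\\ &\le(1-2\tau_k+\tfrac92s_k)|U_k|+(1-\tfrac14s_k)\cdot3|V_{k-1}|+(1+6\tau_k)\vartheta\cdot\tfrac12|E_k|+\tfrac32|\zeta_k|.\end{aligned}$$

By (B.2) and (B.6), the three factors are at most $1-\frac54s$, $1-\frac s8$ and $1-\frac1{2\kappa}$. Therefore

$$m_{k+1}\le(1-s/8)\,m_k+\tfrac32|\zeta_k|.\tag{B.7}$$

**Step 6: the stable directions contract more slowly.** We have $u_{k+1}=(1-\eta_k\sigma)u_k+\omega_k$, and $\|\omega_k\|\le\eta_k\sigma/2$ by (B.3). Hence $\|u_{k+1}\|\le\frac12$.

If $|\langle a,a'\rangle|\le t\|a\|\|a'\|$, then $\|a+a'\|\ge(1-t)\max\{\|a\|,\|a'\|\}$. Since $\xi_k$ is good, this and (B.2) give

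$$\|u_{k+1}\|\ge(1-\tfrac s{16})\|u_k\|,\qquad\|u_{k+1}\|\ge\tfrac34\|\omega_k\|,\qquad\|u_{k+1}-u_k\|\ge\tfrac12s^2\|u_k\|.$$

The third inequality implies the last part of (B.4) at $k+1$. The first two, together with (B.7) and $1-\frac s8\le(1-\frac s{16})^2$, give

$$m_{k+1}\le\big((1-\tfrac s{16})R+2t\big)\|u_{k+1}\|=R\|u_{k+1}\|.$$

This completes the induction.

**Step 7: conclusion.** Zero perturbations are good. So in case (i) we have $\|u_k\|\le(1-s^2)^k\|u_0\|$ and $|\alpha_k|\le R\|u_k\|$.

In case (ii), $\xi_k$ is good if its components along $(1,0)$ and $(0,u_k/\|u_k\|)$ are both at most $\frac t2\|\xi_k\|$ in absolute value. The second condition is void when $u_k=0$. By Lemma A.2, $\xi_k$ fails to be good with conditional probability at most $4e^{-dt^2/8}$. The same bound covers the event that $x_0$ violates the condition in (i).

A union bound now gives (B.4) for all $k\le K$ with the stated probability. On this event $\lambda_{\min}(\nabla^2\Phi(x_k))=-2\gamma$. Also $\Phi(x_k)\ge0$, because $R^2\le s\le\sigma/(2\gamma)$. ∎

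### B.3 Proof of Remark 2.4

Step 4 used only $\|p_k(A)e\|\le\kappa\|\pi(A)e\|$. MINRES satisfies this because it minimizes $\|Ap(A)e\|$.

For the tolerance rule take $N=2$, so that $\lambda_1=\mu$ and $\lambda_2=1.1\mu$. Multiplying $t$ by tol multiplies the right side of (B.5) by tol. In Step 4 we have $\|e^{(1)}\|,\|e^{(2)}\|\ge\varrho/2$ and $\|e\|\le3\varrho$.

An affine $p$ with $p(0)=1$ satisfies $\max\{|p(\lambda_1)|,|p(\lambda_2)|\}\ge\frac1{21}$. So one CG step leaves at least a fraction $1/(126\kappa)$ of the residual. Two steps leave a fraction of at most $\kappa s\cdot\mathrm{tol}\le\mathrm{tol}$. Thus CG stops after exactly two steps whenever $e\ne0$, and the induction is unchanged. ∎

## Appendix C. Proofs of Results in Section 3

### C.1 Proof of Lemma 3.6

Let $\bar e_k=e_{k-1}-(y^*(x_k)-y^*(x_{k-1}))$ and $\bar w_k=w_{k-1}-(v^*(x_k)-v^*(x_{k-1}))$. Then $e_k$ is obtained from $\bar e_k$ by $D$ applications of $S(x_k,\cdot)$. Since $\nabla_yf(x_k,y_k)-A_kv^*(x_k)=F_2(x_k,e_k)$, option Poly gives

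$$w_k=p(A_k)\bar w_k+q(A_k)F_2(x_k,e_k),\qquad\mathcal E_k=F_1(x_k,e_k)-\nabla^2_{xy}g(x_k,y_k)w_k.\tag{C.1}$$

The second identity holds for CG as well. Lemma A.3 yields

$$\begin{aligned}\|e_k\|&\le\theta\big(\|e_{k-1}\|+\kappa\|z_k\|\big),\\ \|w_k\|&\le\theta\Big(\|w_{k-1}\|+\frac{2\kappa\ell_1}\mu\|z_k\|\Big)+\frac{3(1-\theta)\ell_1}\mu\|e_k\|,\\ \|\mathcal E_k\|&\le\ell_1\|e_k\|+\ell\|w_k\|.\end{aligned}\tag{C.2}$$

Hence $\|\mathcal E_k\|\le a_k$ and

$$a_k\le\frac{\theta(3-\theta)}2a_{k-1}+11\theta\kappa^2\ell_1\|z_k\|\le(1-\beta)a_{k-1}+\beta\Gamma\|z_k\|.\tag{C.3}$$

For CG, the exact solution of the linear system is $v^*(x_k)+A_k^{-1}F_2(x_k,e_k)$. By Lemma A.1,

$$\|w_k\|\le\theta'\|\bar w_k\|+(1+\theta')\frac{\ell_1}\mu\|e_k\|.$$

We take $\epsilon_0$ small enough that $\omega_0\le\frac12$. Then $\theta'\le\frac12$, so (C.2) holds with $\theta'$ in place of $\theta$. This gives the final bound in (C.3) with $\beta=\frac14$, and also

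$$\|\mathcal E_k\|\le\tfrac32\theta'\big(a_{k-1}+\Gamma\|z_k\|\big)\qquad\text{(option CG)}.\tag{C.4}$$

The gradient $\nabla\Phi$ is $\Gamma$-Lipschitz, and $\nabla\Phi(x_k)=-z_{k+1}/\eta-\mathcal E_k-\xi_k$. By Young's inequality,

$$\Phi(x_{k+1})\le\Phi(x_k)-\Big(\frac1{2\eta}-\frac\Gamma2\Big)\|z_{k+1}\|^2+\eta a_k^2+\eta\|\xi_k\|^2.$$

By convexity, $a_{k+1}^2\le(1-\beta)a_k^2+\beta\Gamma^2\|z_{k+1}\|^2$. Add $2\eta/\beta$ times this inequality and use $\eta\Gamma\le\frac14$ to get the descent inequality.

Finally, $2\eta/\beta\le1/(220\kappa^2\ell_1)$. So $2\eta a_0^2/\beta\le\mu\|w_0\|^2+\ell_1\|e_0\|^2$, which bounds $\Psi_0$. ∎

### C.2 Proof of Lemma 3.7

In this proof, $O(\cdot)$ hides constants of the same kind as $C_1$. Let $1\le j\le k$. In the first run, the vectors $z_j,\bar e_j,\bar w_j,e_j,w_j$ and the intermediate errors of step 1 are all $O(\mathscr A)$.

A gradient step in $y$ maps a difference of norm $\|\hat y\|$ to one of norm at most $(1-1/\kappa)\|\hat y\|+\|\hat x\|$. So $\|\hat y_j\|\le\kappa X_j$. Since $p$ and $q$ are fixed polynomials, the matrices $p(A_j)$, $q(A_j)$ and $\nabla^2_{xy}g(x_j,y_j)$ differ between the runs by $O(X_j)$. This is the step that fails for CG.

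Let $\phi$ be a Lipschitz map with a $C$-Lipschitz derivative, and use primes for the second run. Adding and subtracting $\phi(x'_{j-1}+z_j)$ gives

$$\big\|[\phi(x_j)-\phi(x_{j-1})]-[\phi(x_j')-\phi(x'_{j-1})]\big\|\le\operatorname{Lip}(\phi)\|\hat z_j\|+C\|z_j\|\|\hat x_{j-1}\|.$$

Apply this to $y^*$ and $v^*$. Up to an additive $O(\mathscr AX_j)$, the differences of $\bar e_j$ and $\bar w_j$ are then bounded by $\|\hat e_{j-1}\|+\kappa\|\hat z_j\|$ and $\|\hat w_{j-1}\|+(2\kappa\ell_1/\mu)\|\hat z_j\|$.

By Lemma A.3(b), each application of $S$ multiplies the norm of a difference by at most $1-1/\kappa$ and adds $O(\mathscr AX_j)$. Likewise, the difference of $F(x_j,e_j)$ is at most $\ell_1\|\hat e_j\|+O(\mathscr AX_j)$. For each matrix-vector product in (C.1), use $Bw-B'w'=B'\hat w+\hat Bw$, whose last term is $O(\mathscr AX_j)$.

Thus $(\hat e_j,\hat w_j,\hat z_j,\hat{\mathcal E}_j)$ satisfy the three inequalities (C.2) up to an additive $O(\mathscr AX_j)$. As in (C.3), the quantity $\tilde a_j=\ell\|\hat w_j\|+6\kappa\ell_1\|\hat e_j\|$ obeys

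$$\tilde a_j\le(1-\beta)\tilde a_{j-1}+\beta\Gamma\|\hat z_j\|+O(\mathscr AX_j),\qquad\|\hat{\mathcal E}_j\|\le\tilde a_j+O(\mathscr AX_j).$$

Unrolling from $\tilde a_0=0$ proves the lemma. ∎

### C.3 Proof of Lemma 3.8

Define

$$\mathscr S=\frac{\gamma_0}{40\iota\rho_\phi},\qquad\mathscr A=2\sqrt{\mathscr F/\eta}=\frac{\gamma_0}{\iota\rho_\phi}\sqrt{\frac{\Gamma\gamma_0}{80}}.$$

Set $C_1=1$ for option CG. Choose $\epsilon_0$ such that $\epsilon\le\epsilon_0$ implies

$$C_1\mathscr A\le\frac{\gamma_0}{40\iota},\qquad\eta r^2\le\frac{\mathscr F}2,\qquad\gamma_0\le\Gamma,\qquad\mathscr F\le1,\qquad\omega_0\le\frac12.\tag{C.5}$$

The factor $\iota$ cancels in the first two conditions, and the last two only become easier as $\iota$, $W$, $d$ and $1/\delta$ grow. So $\epsilon_0$ has the stated dependence. From (3.1) and the definition of $\iota$ we also get

$$\mathscr T+1\le\frac{2\iota}{\eta\gamma_0}=\frac{80\Gamma\iota^2}{\gamma_0},\qquad2+\log\mathscr T\le\iota,\qquad2^\iota\omega_0\ge4\mathscr S.\tag{C.6}$$

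Number the iterations of the window $0,\dots,\mathscr T$, so that $x_0=\tilde x$. If the window is stuck, the Cauchy–Schwarz inequality gives

$$\|x_k-\tilde x\|\le\sqrt{4\eta(\mathscr T+1)\mathscr F}\le\mathscr S\qquad(k\le\mathscr T+1).\tag{C.7}$$

In addition, $\mathcal D_{k-1}<\mathscr F$ gives $a_{k-1}+\Gamma\|z_k\|\le\mathscr A$ for $1\le k\le\mathscr T$.

**Proof of (i).** By (C.7), every iterate of the window satisfies $\lambda_{\min}(\nabla^2\Phi(x_k))\ge-2\gamma_0=-\sqrt{\rho_\phi\epsilon}$. Some $k\in\{1,\dots,\mathscr T\}$ has $\mathcal D_k<\mathscr F/\mathscr T$. For this $k$,

$$\|\nabla\Phi(x_k)\|^2\le\big(\|z_{k+1}\|/\eta+a_k\big)^2\le5\mathcal D_k/\eta\le5\gamma_0\mathscr F/\iota\le\epsilon^2.$$

**Proof of (ii).** Let $H=\nabla^2\Phi(\tilde x)$ have smallest eigenvalue $-\gamma_1\le-\gamma_0$, with unit eigenvector $\mathbf e$. Suppose that two perturbations both give stuck windows, and that $\hat x_1=\omega\mathbf e$ with $\omega>\omega_0$. We derive a contradiction.

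Put $\lambda=1+\eta\gamma_1$ and $J=\lceil\iota/(\eta\gamma_1)\rceil\le\mathscr T$. Since $\eta\gamma_1\le1$, we have $\eta\gamma_1J\le2\iota$ and $\lambda^J\ge2^\iota$.

Write $\hat x_{k+1}=(I-\eta H)\hat x_k+b_k$, so that $b_0=\omega\mathbf e$. For $1\le k\le J$, (C.7) gives $\|b_k\|\le\eta\rho_\phi\mathscr S\|\hat x_k\|+\eta\|\hat{\mathcal E}_k\|$. For option Poly we bound $\hat{\mathcal E}_k$ by Lemma 3.7. For option CG, (C.4) gives $\|\hat{\mathcal E}_k\|\le3\omega_0\mathscr A$. By (C.5), both cases yield

$$\|b_k\|\le\eta\Gamma\sum_{j=1}^k\beta(1-\beta)^{k-j}\|\hat z_j\|+\frac{\eta\gamma_0}{20\iota}X_k+\frac{\eta\gamma_0\omega}5.\tag{C.8}$$

Let $B=\sum_{k=1}^J\lambda^{-k}\|b_k\|$. We have

$$\hat x_k=\sum_{j=0}^{k-1}(I-\eta H)^{k-1-j}b_j,\qquad\hat z_k=b_{k-1}-\sum_{j=0}^{k-2}\eta H(I-\eta H)^{k-2-j}b_j.$$

The eigenvalues of $\eta H$ lie in $[-\eta\gamma_1,1]$. Hence

$$\|(I-\eta H)^m\|\le\lambda^m,\qquad\|\eta H(I-\eta H)^m\|\le\lambda^m\Big(\eta\gamma_1+\frac1{m+1}\Big).$$

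It follows that $X_k\le\lambda^k(\omega+B)$ for $k\le J$, and, by (C.6),

$$\sum_{k=1}^J\lambda^{-k}\|\hat z_k\|\le(2+\eta\gamma_1J+\log J)(\omega+B)\le3\iota(\omega+B).$$

Multiply (C.8) by $\lambda^{-k}$ and sum over $k$. The weights $\beta(1-\beta)^m$ sum to at most one, and $\sum_{k\ge1}\lambda^{-k}=1/(\eta\gamma_1)$. We obtain

$$B\le\tfrac3{40}(\omega+B)+\tfrac1{10}(\omega+B)+\tfrac15\omega.$$

So $B\le\omega/2$. Then $\|\hat x_{J+1}\|\ge\lambda^J(\omega-B)>2^{\iota-1}\omega_0\ge2\mathscr S$, which contradicts (C.7).

The point $x_1$ is uniform in a ball of radius $\eta r$. We have shown that its stuck values meet each line parallel to $\mathbf e$ in a set of diameter at most $\omega_0$. The ratio of the volumes of the unit balls in $\mathbb R^{d-1}$ and $\mathbb R^d$ is at most $\sqrt d$. So the window is stuck with probability at most $\omega_0\sqrt d/(\eta r)=\delta/W$. ∎

### C.4 Proof of Theorem 3.2

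By Lemma 3.8 and a union bound, with probability at least $1-\delta$, each of the first $W$ windows either is not stuck or contains an $\epsilon$-local minimum. We work on this event and consider the iterations before the first $\epsilon$-local minimum.

- **Case 1: a completed window among the first $W$.** It is not stuck. By Lemma 3.6 and (C.5), it decreases $\Psi$ by at least $\mathscr F/2$.
- **Case 2: an iteration outside all windows.** Here $\xi_k=0$ and $\|h_k\|>\frac45\epsilon$. So $\Psi$ decreases by at least $\frac4{25}\eta\epsilon^2$.

The total decrease is at most $\Delta$, and $W\mathscr F/2>\Delta$. Thus fewer than $W$ windows are completed. Allowing for one unfinished window, the number of iterations is at most

$$W(\mathscr T+1)+\frac{25\Delta}{4\eta\epsilon^2}=\mathcal O(\Gamma\Delta\,\iota^5\epsilon^{-2}).\qquad∎$$

### C.5 Proofs of Corollaries 3.3 and 3.4

For Chebyshev iteration with $N=\lceil\sqrt\kappa\rceil$, we have $|p|\le2e^{-2}\le\frac12$ and $|q|\le3/(2\mu)$. With $D\ge\kappa$ the rate is $\frac12$, so $\Gamma=\mathcal O(\kappa^3)$. For $D=N=1$ and $q=1/\ell$, the rate is $1-1/\kappa$, so $\Gamma=\mathcal O(\kappa^4)$. This proves Corollary 3.3.

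In Corollary 3.4 we have $\iota=\mathcal O(\log d)$. Hence $\eta=d^{-o(1)}$ and $\omega_0=d^{-1/2-o(1)}$.

For (i), apply Theorem 2.2(ii) with $\eta_*=\eta$ and $x_0=0$. The initial quantity bounded by $\Delta$ is at most $1$, and $r\le c\eta$ holds when $\epsilon\le c/(40\Gamma)$. Moreover $dt^2\ge c^2\eta^8d^\chi=d^{\chi-o(1)}$. Take $K=\lfloor e^{dt^2/16}\rfloor$.

For (ii), we have $2\sqrt\kappa\,e^{-2N/\sqrt\kappa}\le2\sqrt\kappa\,d^{-(1+\chi)/2}\le\omega_0$ for large $d$. So Theorem 3.2(b) applies. ∎

## Appendix D. Proofs of Results in Section 4

### D.1 Proof of Theorem 4.1

Here $v_k=v^*=0$ and $\mathcal L=f$. The statements of Lemma A.3 about $y^*$, $S$ and $F$ use only the Lipschitz gradient and Hessian of $f$, and they hold with $\ell_1=\ell$. Since $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$, the gradient of $\Phi$ is Lipschitz with constant $\ell(1+\kappa)\le\Gamma$. Its Hessian is Lipschitz with a constant depending only on $\mu,\ell,\rho$.

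Put $a_k=\ell\|e_k\|$. Then $\mathcal E_k=F_1(x_k,e_k)$ has norm at most $a_k$, and

$$a_k\le(1-1/\kappa)a_{k-1}+\ell\kappa\|z_k\|\le(1-\beta)a_{k-1}+\beta\Gamma\|z_k\|.$$

The descent inequality follows as in Appendix C.1, and $2\eta a_0^2/\beta\le\ell\|e_0\|^2$. So Lemma 3.6 holds. The proof of Lemma 3.7 applies with all terms involving $w$ deleted and $\tilde a_j=\ell\|\hat e_j\|$. Appendices C.3 and C.4 use only these two lemmas and the smoothness of $\Phi$, so they give $\mathcal O(\ell\kappa^2\Delta\,\iota^5\epsilon^{-2})$ iterations. Each iteration evaluates two gradients. ∎
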